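# Unbounded-Time Abstraction Is Undecidable on a $C^2$-Open Set of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A nominal model is a $c$-abstraction of an attacked model if every output trace of the second stays within $c$ of some output trace of the first. Over bounded time, numerical simulations can settle this question away from the threshold. Over unbounded time, one might hope that the undecidable cases are exceptional and disappear when the models are slightly changed. We show that they persist.

We construct a nonempty $C^2$-open set of differential equations with scalar output on an invariant ball in $\mathbb R^4$. For every member, with a fixed box of initial states, it is undecidable which polynomial models it abstracts. For any fixed $0<\eta<1/2$, the reduction separates distance at most $1+\eta$ from distance at least $2-\eta$. It tolerates independent, time-invariant, $C^2$-small perturbations of both models. The tolerance is fixed for the abstract model, and is known but exponentially small for the concrete one. Hence, when initial sets are finite unions of boxes, every sound procedure fails to answer on some nonempty open set of polynomial instances. The proof stores two stacks in the set of states compatible with the observed trace.

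## 1 Introduction

A monitor attached to a vehicle or a power network sees only a few outputs of a physical process. An attacker who alters the dynamics will try to keep those outputs plausible, and has no deadline. To assess such an attack, one must compare two sets of behaviors for all time.

**Role of Models and Perturbations.** Mitra [14] posed this comparison as an abstraction problem: is the one-sided Hausdorff distance from the traces of a model $A$ to those of a model $B$ at most $c$? His procedure combines simulations with discrepancy functions, and is designed to terminate when the distance is well separated from $c$. It works up to a time bound. For unbounded time, that paper treats only the reach set of a single model.

Undecidability over unbounded time is not surprising, since smooth systems can simulate Turing machines [15, 5]. On a bounded state space, however, these simulations keep the tape in ever finer digits of the state, which a perturbation can erase. Physical models are never exact. It would therefore be enough to have a procedure that answers on a dense set of instances, or one that answers when told a margin within which the answer is constant.

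We show that neither exists when models are compared in the $C^2$ norm or by their polynomial coefficients. The contributions are as follows.

(a) We reduce the halting problem to abstraction, with a multiplicative gap arbitrarily close to $2$, simultaneously for all members of a $C^2$-open set of systems on a ball in $\mathbb R^4$ (Theorem 1). The perturbations must be time-invariant, but need not preserve any symmetry or invariant subspace.

(b) We deduce that, with finite unions of boxes as initial sets, every sound procedure is silent on an open set of instances, and that a known $C^2$ margin does not help (Theorem 2).

(c) We prove a discrepancy estimate: an arbitrarily long contraction followed by an arbitrarily long expansion remains nearly affine under $C^2$ perturbation (Lemma 3).

(d) We use it to build a stack whose entries are held by different trajectories. The concrete model corrects the errors that perturbation introduces, and the abstract model checks the corrections.

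The distance studied here is the language metric of Girard and Pappas [10]. For incrementally stable systems it can be bounded through finite symbolic models [11]. Without stability, the positive results concern mainly safety and bounded time. Robustness against small noise makes safety and reachability decidable [8, 2, 4, 20]. Neumann [17] decides escape of a point under a continuous map on all robust instances, and on a dense set. Bounded sentences over the reals are decidable up to a prescribed perturbation [9]; see [19] for a recent treatment of differential equations.

The closest negative result is due to Graça and Zhong [12]. They give a $C^1$-open set of differential equations with noncomputable basins of attraction. Their state space is unbounded, and configurations are stored at integer points. Henzinger and Raskin [13] prove undecidability for timed and hybrid automata when the timing of trajectories is perturbed, while the model stays exact. Franek, Ratschan and Zgliczyński [7] exhibit an obstruction to deciding robust systems of equations. For compact state spaces, Moore [16] and Cotler and Rezchikov [6] conjectured that generic systems cannot compute universally. We do not refute those conjectures, because no single trajectory of our systems holds the tape. We show that undecidability can fill an open set without this.

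Several ingredients are borrowed. Letting $B$ accept every faulty computation follows Alur and Dill [1]. Lemma 3 is a form of the bounded distortion principle of smooth dynamics [18]. Recentering with finitely many overlapping expansions is the mechanism behind the blenders of Bonatti and Díaz [3].

### 1.1 The Science

In [14], abstraction checking is proposed as a way to measure the impact of attacks. Our theorem limits such measurement. For an open set of nominal models, no algorithm can estimate the long-run deviation of a given attacked model within a factor of, say, $1.9$. The cause is partial observation. The state is a point in a compact set, but an observer's knowledge is a set of points, and its fine geometry can survive a change of model.

## 2 Dynamical Systems

Notational conventions are collected in Appendix A.

**Definition 1.** Let $\Omega\subset\mathbb R^4$ be a closed ball. A *plant* is a pair $(f,g)$, where $f$ is a $C^2$ vector field on $\Omega$ pointing strictly inward on $\partial\Omega$, and $g:\Omega\to\mathbb R$ is Lipschitz. The distance between two plants is $\|f-f'\|_{C^2}+\|g-g'\|_{C^0}$. A *system* $\langle\Theta,f,g\rangle$ is a plant with a nonempty compact initial set $\Theta\subset\Omega$.

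The *trace* from $p\in\Theta$ is $\nu_p(t)=g(\xi_p(t))$, where $\dot\xi_p=f(\xi_p)$ and $\xi_p(0)=p$. A plant is *polynomial* if $f$ and $g$ are polynomials with rational coefficients. Polynomial plants are dense, by Weierstrass approximation.

**Trace metrics.** For systems $A$ and $B$, put
$$d(A,B)=\sup_{p\in\Theta_A}\ \inf_{q\in\Theta_B}\ \sup_{t\ge0}\ |\nu^A_p(t)-\nu^B_q(t)|.$$
We write $A\preceq_c B$ if $d(A,B)\le c$.

**The decision problem.** An *instance* is a pair of systems whose initial sets are given as finite lists of boxes. It is *polynomial* if both plants are polynomial and the boxes are rational. The question is whether $A\preceq_c B$. Two instances are *within $\beta$* if their corresponding plants are, and their corresponding faces of boxes are. A procedure is *sound* if every answer that it returns is correct.

### 2.1 Working with Strips

Fix $0<\lambda\le1/4$ and $R\ge1$. An *affine graph* is a finite directed multigraph whose vertices are nonnegative integers. Each edge $e$ carries

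- a slope $\gamma_e\in\{\lambda,\ (1-\lambda)/\lambda,\ (1+\lambda)/\lambda\}$,
- a shift $b_e\in\mathbb R$, and
- a delay $\tau_e$ with $|\tau_e|\le1/100$.

Choose distinct rationals $u_e\in(-\frac12,\frac12)$. Choose a rational $0<\mu\le\lambda/6$ such that the $u_e$ are at least $20\mu$ apart.

Vertex $v$ owns a box $Q_v\subset\mathbb R^3$ centered at $(20v,0,0)$. In coordinates $z=(u,s,x)$ relative to this center, the box is $|u|\le5$, $|s|\le1$, $|x|\le R$. An edge $e$ leaving $v$ has the *strips*
$$S_e(\kappa)=\{z\in Q_v:\ |u-u_e|\le\kappa\mu\}$$
and the map, with values in the coordinates of its target,
$$L_e(u,s,x)=\big((u-u_e)/\mu,\ \ \mu s+u_e,\ \ \gamma_ex+b_e\big).$$

One vertex $\bot$ is a *sink*. Its only outgoing edge is a loop of slope $\lambda$ and shift $0$. For this loop we set $S_e(\kappa)=Q_\bot$ and replace the first component of $L_e$ by $u/2$. Paths will never use this loop.

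We add an angle $\theta\in\mathbb R/\mathbb Z$. For a large rational $R_0$, we identify $(z,\theta)$ with the point
$$\big(u+20v,\ s,\ (R_0+x)\cos2\pi\theta,\ (R_0+x)\sin2\pi\theta\big)\in\mathbb R^4.$$
Let $I_v$ be the segment $|u|\le1$, $s=x=\theta=0$ at vertex $v$.

**Lemma 1.** *There are a rational ball $\Omega$ and a smooth field $f^0$ on it with the following property. For every small $\epsilon>0$ there is $0<\delta\le\epsilon$ such that every $f$ with $\|f-f^0\|_{C^2}<\delta$ points inward on $\partial\Omega$ and satisfies:*

1. *For $z\in Q_v$ and $0\le t\le1/4$, the orbit from $(z,0)$ is within $\epsilon$ of $(z,t)$ at time $t$.*
2. *An orbit starting within $\delta$ of $I_v$ crosses $\theta=0$ at a time $O(\epsilon)$, possibly negative, at a point within $O(\epsilon)$ of $I_v$.*
3. *For $z\in S_e(4)$, the orbit from $(z,0)$ has $\dot\theta\ge1/2$ until it returns to $\theta=0$. The return point $F_e(z)$ and return time $h_e(z)$ satisfy*
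$$\|F_e-L_e\|_{C^2}\le\epsilon,\qquad \|h_e-1-\tau_e\|_{C^1}\le\epsilon .$$

*Proof.* For each edge, join the identity to $L_e$ by a smooth family $\Psi^e_\theta$ of affine maps of $\mathbb R^3$. Interpolate the $s$ and $x$ components for $\theta\in[0.3,0.5]$, and the first component for $\theta\in[0.5,0.7]$. All slopes stay positive, so these maps are invertible.

The tubes $\{(\Psi^e_\theta z,\theta):z\in S_e(4),\ \frac14\le\theta\le\frac34\}$ are pairwise disjoint. For $\theta\le\frac12$ their first coordinates lie in disjoint intervals. For $\theta\ge\frac12$ their $s$ coordinates do.

Take smooth cutoffs $p_e$ with values in $[0,1]$ and disjoint supports, each equal to $1$ near its tube. Take a smooth $0\le q(\theta)\le5$ of integral $1$, supported in $[0.3,0.7]$. Put
$$f^0=\frac{\partial_\theta+\sum_ep_e\,(\partial_\theta\Psi^e_\theta)\circ(\Psi^e_\theta)^{-1}}{1+q(\theta)\sum_e\tau_ep_e}.$$
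This equals $\partial_\theta$ outside $0.3\le\theta\le0.7$. Near $S_e(4)$ its return map is $L_e$ and its return time is $1+\tau_e$.

Restrict $f^0$ to $Z\times\mathbb R/\mathbb Z$, where $Z$ is a box containing the unit neighborhoods of all $Q_v$ and all tube sections. Choose $R_0$ so that this set embeds in $\mathbb R^4$, and extend $f^0$ to an inward-pointing field on a ball. The claims follow because, over bounded time, flows and transversal return maps depend continuously on the field in $C^2$. ∎

Fix such a field $f$. For an orbit starting within $\delta$ of $I_v$, let $z_k=(u_k,s_k,x_k)$ and $t_k$ be its successive crossings of $\theta=0$ and their times. The crossing with $k=0$ is the one in item 2.

The orbit *follows* a path $e_0\dots e_{n-1}$ from $v$ if $z_k\in S_{e_k}(4)$ for all $k<n$. It follows the path *tightly* if $z_k\in S_{e_k}(2)$ for all $k<n$. In both cases $|u_n|\le5$ and $|s_n|\le1$, so only $x_n$ can leave its box.

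**Lemma 2.** *Consider a finite or infinite path from $v$. Suppose that $|x_k|\le R$ for every orbit following a proper prefix of length $k$. Then some orbit starting in $I_v$ follows the whole path tightly.*

*Proof.* We construct nested compact intervals in $I_v$. Orbits from the $k$th interval follow the first $k$ edges tightly, and their $u_k$ takes every value in $[-1,1]$. Start with $I_v$.

Given the $k$th interval, choose a subinterval on which $u_k$ crosses $[u_{e_k}-2\mu,\,u_{e_k}+2\mu]$ without leaving it. There $z_k\in S_{e_k}(2)$, and $u_{k+1}$ covers $[-2+\epsilon,\,2-\epsilon]$. Any point common to all the intervals will do. ∎

### 2.2 Discrepancy along V-shaped Paths

A path is *V-shaped* if its edges of slope $\lambda$ all precede its other edges. Either part may be empty. The constants in the next lemma do not depend on the length of the path.

**Lemma 3.** *Let an orbit $(z_k,t_k)$ follow a V-shaped path $e_i\dots e_{n-1}$ between crossings $i$ and $n$. There are $D>0$ and $E\in\mathbb R$ such that every orbit $(z'_k,t'_k)$ following these edges satisfies*
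$$t'_n-t'_i=t_n-t_i+O(\epsilon),\qquad x'_n=Dx'_i+E+O\big(\epsilon(1+D)\big).$$

*Proof.* Put $\Delta_k=z'_k-z_k$ and $\gamma_k=\gamma_{e_k}$. Strips are convex, so
$$\Delta_{k+1}=\operatorname{diag}(\mu^{-1},\mu,\gamma_k)\,\Delta_k+O(\epsilon|\Delta_k|).\tag{1}$$

*Step 1: the differences are summable.* By (1),
$$|\Delta s_{k+1}|\le\tfrac12|\Delta s_k|+O(\epsilon|\Delta_k|),\qquad |\Delta u_k|\le\tfrac12|\Delta u_{k+1}|+O(\epsilon|\Delta_k|).$$
The component $\Delta x$ obeys an inequality of the first kind on the contracting part of the path, and one of the second kind on the expanding part.

Let $W=\sum_{k=i}^n|\Delta_k|$. Since $\Delta_i$ and $\Delta_n$ are $O(1)$, summing these inequalities gives $W\le O(1)+O(\epsilon W)$. Thus $W=O(1)$. The travel times differ by $O(\epsilon W)$, which proves the first claim.

*Step 2: an invariant covector.* Write the derivative of $F_{e_k}$ at $z_k$ as $J_k=\operatorname{diag}(\mu^{-1},\mu,\gamma_k)+N_k$. The entries of $N_k$ have size at most $\epsilon$. We seek rows $\ell_k=(\alpha_k,\beta_k,1)$ and numbers $\omega_k$ with
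$$\ell_{k+1}J_k=\omega_k\ell_k .$$
With $\ell_{k+1}N_k=(n^u_k,n^s_k,n^x_k)$, these equations read
$$\omega_k=\gamma_k+n^x_k,\qquad \alpha_{k+1}=\mu(\omega_k\alpha_k-n^u_k),\qquad \beta_k=(\mu\beta_{k+1}+n^s_k)/\omega_k .$$

Set $\alpha_i=\beta_n=0$, and let the other $\alpha_k,\beta_k$ range over $[-12\epsilon/\lambda,\,12\epsilon/\lambda]$. Then $n^u_k,n^s_k,n^x_k$ have size at most $3\epsilon$. Hence $\lambda/2\le\omega_k\le3/\lambda$, so $\mu\omega_k\le\frac12$ and $\mu/\omega_k\le\frac12$. The right sides of the last two equations therefore define a continuous map of this cube into itself. Brouwer's theorem gives a solution, with $\alpha_k,\beta_k=O(\epsilon)$.

*Step 3: the nonlinear error.* Define
$$D_k=\omega_i\cdots\omega_{k-1}\ \ (D_i=1),\qquad Y_k=\ell_k\Delta_k,\qquad X=\max_k|\Delta_k|/D_k .$$
Note that $Y_k=\Delta x_k+O(\epsilon|\Delta_k|)$. The second derivatives of $F_{e_k}$ are $O(\epsilon)$, so $Y_{k+1}=\omega_kY_k+O(\epsilon|\Delta_k|^2)$. Divide by $D_{k+1}$ and sum:
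$$Y_k/D_k=Y_i+O(\epsilon XW)=Y_i+O(\epsilon X).\tag{2}$$
This gives $|\Delta x_k|/D_k\le O(1)+O(\epsilon X)$. From (1) and the bounds on $\mu/\omega_k$ and $\mu\omega_k$ we also get
$$\frac{|\Delta s_{k+1}|}{D_{k+1}}\le\frac12\frac{|\Delta s_k|}{D_k}+O(\epsilon X),\qquad \frac{|\Delta u_k|}{D_k}\le\frac12\frac{|\Delta u_{k+1}|}{D_{k+1}}+O(\epsilon X).$$
Iterate the first inequality forward from $i$ and the second backward from $n$. Together the three bounds give $X\le O(1+1/D_n)+O(\epsilon X)$, so $X=O(1+1/D_n)$.

Now (2) at $k=n$ yields $\Delta x_n=D_n\Delta x_i+O(\epsilon(1+D_n))$. Take $D=D_n$ and $E=x_n-Dx_i$. ∎

## 3 A Reduction from Halting to Abstraction

**Theorem 1.** *Let $M$ be a Turing machine with halting set $H$, and let $0<\eta<1/2$. There are a ball $\Omega\subset\mathbb R^4$, a nonempty open set $\mathcal U$ of plants on $\Omega$, a rational box $\Theta_*$, a rational $\delta_*>0$, and an algorithm with the following property.*

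*From a word $w$ and a polynomial plant $(f,g)\in\mathcal U$, the algorithm computes a finite union $\Theta_w$ of rational boxes and a rational $\delta_w\ge2^{-O(|w|+1)}$. Let $A$ and $B$ be any systems such that:*

1. *the plants of $A$ and $B$ both belong to $\mathcal U$;*
2. *$\|f_A-f\|_{C^0}\le\delta_w$, and $\Theta_A$ arises from $\Theta_w$ by moving faces by at most $\delta_w$;*
3. *$\Theta_B$ arises from $\Theta_*$ by moving faces by at most $\delta_*$.*

*Then $d(A,B)\le1+\eta$ if $w\notin H$, and $d(A,B)\ge2-\eta$ if $w\in H$.*

The traces of $A$ will issue stack commands. The orbits of $B$ that remain compatible with a trace will hold the stacks in their $x$ coordinates. For example, a stack with entries $0,1,2$, from the bottom up, is held near the three points $0,\lambda,2$. A push contracts this pattern and adds a point. A pop removes the outermost point and expands the rest.

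### 3.1 Description of the Construction

**The controller.** We may assume that $M$ has one two-way infinite tape and moves its head at every step. Write a configuration as a word of *cells*. A cell is a tape symbol, tagged with the state if the head is there. Let $\square$ be the blank cell. Number the cells $2,\dots,m$, and let $\#=1$ be a bottom marker.

A stack *operation* is $\mathrm{push}(a)$ with $0\le a\le m$, $\mathrm{pop}(a)$ with $1\le a\le m$, or $\mathrm{clear}$. An *instruction* is either a pair of operations, one for each of two stacks, or $\mathrm{halt}$. The controller is a finite graph with start vertex $\iota$. Its paths spell the following instruction sequences.

- *Loading.* Stack 1 pushes $0$, then $\#$, then an arbitrary word of cells, while stack 2 repeats $\mathrm{clear}$. Next, stack 1 pushes $\square$ twice while stack 2 pushes $0$ and $\#$. Stack 1 becomes the source and stack 2 the target.

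- *Sweeping.* At each step the controller guesses $a$, performs $\mathrm{pop}(a)$ on the source, and pushes a cell on the target. It copies cells, reading $\#$ as $\square$, with one exception. If it reads a tagged cell and $M$ moves in the direction of the sweep, it writes the new tape symbol and puts the new state on the next cell.

- *Turning.* After $\mathrm{pop}(\#)$, the source performs $\mathrm{clear}$, $\mathrm{push}(0)$, $\mathrm{push}(\#)$ while the target pushes $\square$ three times. The stacks exchange roles, and a sweep in the opposite direction begins.

- *Halting.* After a guessed cell tagged with the halting state, the next instruction is $\mathrm{halt}$ and the path ends.

A sequence is *truthful* if every $\mathrm{pop}(a)$ finds $a$ on top of its stack. Let $\pi_w$ be the loading sequence for the initial configuration on input $w$. It has exactly one maximal truthful extension. Every two sweeps of this extension simulate at least one step of $M$. So it ends with $\mathrm{halt}$ if $w\in H$, and is infinite otherwise.

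Between $\mathrm{push}(0)$ and the next $\mathrm{clear}$, a stack performs consecutive pushes and then consecutive pops. This will make the relevant paths V-shaped.

Set
$$r=\frac1{40m},\qquad \lambda=\frac r{4m},\qquad R=20m .$$
A *command* is an instruction together with *steering data*:

- a sign for each of the indices $0,1,2$;
- for each stack, a slope $\gamma\in\{(1\pm\lambda)/\lambda\}$ and a shift $b\in\lambda\mathbb Z\cap[-2,2]$.

Replace each controller edge by parallel edges, one for each choice of steering data. All these edges have slope $\lambda$, shift $0$ and delay $0$.

Give each command $\sigma$ its own *slot* $\theta_\sigma\in[\frac1{16},\frac3{16}]$. Choose $0<\rho\le10^{-3}$ such that the slots are at least $10\rho$ apart, and put $\tau=\rho/10$.

**The memory.** The memory has vertices $0,1,2,\bot$, distinct from those of the controller. A command $\sigma$ whose instruction is not $\mathrm{halt}$ has the following *$\sigma$-edges*.

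| Condition | Edge | Action on $x$ |
|---|---|---|
| always | loop at $0$ | $\lambda x$ |
| $\mathrm{push}(a)$ on stack $v$ | *birth* edge $0\to v$ | $\lambda x+a$ |
| $\mathrm{push}(a)$ on stack $v$ | loop at $v$ | $\lambda x$ |
| $\mathrm{pop}(a)$ on stack $v$ | *pop loop* at $v$ | $\gamma x+b$ |

A $\sigma$-edge leaving $v$ has delay $\pm\tau$, with the sign that $\sigma$ assigns to $v$. A halt command has no $\sigma$-edges. In addition, each $v\in\{0,1,2\}$ has an *escape* edge to $\bot$, of slope $\lambda$, shift $0$ and delay $0$.

Apply Lemma 1 to the disjoint union of the controller and the memory.

**The output.** For each command $\sigma$ we define two sets of pairs $(z,\phi)$, with $z\in Q_v$ and $v\in\{0,1,2\}$. The number $\phi$ will be the lag of $B$ behind $A$.

The set $\mathit{Catch}_\sigma$ consists of the pairs with $|\phi|\le\rho$ that satisfy one of the following.

- The command $\sigma$ has no pop loop at $v$, and $|u-u_e|\ge3\mu$ for every $\sigma$-edge $e$ leaving $v$.
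- It performs $\mathrm{pop}(a)$ on stack $v$, and $|x-a|\le r$.
- It has a pop loop $e$ at $v$, and both $|x|\le r$ and $|u-u_e|\ge3\mu$.

The set $\mathit{Pass}_\sigma$ consists of the pairs with $|\phi|\le4\rho$ that satisfy one of the following.

- **(P1)** $z\in S_e(2)$ for a $\sigma$-edge $e$, and $x\le\frac12$ if $e$ is a pop loop.
- **(P2)** $z\in S_e(2)$ for the escape edge $e$ at $v$. Moreover, either $|\phi|\ge2\rho$, or $\sigma$ performs $\mathrm{pop}(a)$ on stack $v$ and $\operatorname{dist}(x,\{0,a\})\ge2r$.

The two sets are compact and disjoint. Choose $0<\zeta\le\min(\mu,\rho/2)$ such that they are more than $3\zeta$ apart for every $\sigma$. Choose Lipschitz functions with values in $[0,1]$ as follows:

- $\chi_\sigma$ is $1$ within $\zeta$ of $\mathit{Catch}_\sigma$, and $0$ beyond $2\zeta$;
- for each controller edge $e$, $\chi_e$ is $1$ within $\mu/2$ of $S_e(2)$, and $0$ beyond $\mu$;
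- $\psi$ is supported in $[-\zeta/2,\zeta/2]$, and $\psi(0)=1$.

Let $\sigma(e)$ be the command on a controller edge $e$. Define
$$g^0(z,\theta)=\sum_e\chi_e(z)\,\psi(\theta-\theta_{\sigma(e)})-\sum_\sigma\chi_\sigma(z,\theta_\sigma-\theta),$$
and extend it by zero to $\Omega$. The terms have disjoint supports, so $|g^0|\le1$. Also, $g^0$ vanishes unless $0.06\le\theta\le0.19$.

Finally, choose $\epsilon$ small and take a rational $\delta\le\eta/2$ as in Lemma 1. Let $\mathcal U$ be the open $\delta$-ball about $(f^0,g^0)$. Let $\Theta_*$ be the closed $\delta/2$-neighborhood of $I_0$, and put $\delta_*=\delta/2$. Every $\Theta_B$ allowed by the theorem then contains $I_0$ and lies within $\delta$ of it.

### 3.2 Tests, Tokens and Frames

Fix two plants in $\mathcal U$. An *$A$-orbit* is an orbit of $f_A$ starting within $\delta$ of $I_\iota$. We write $y_k,T_k$ for its crossings and their times. Controller edges contract $x$ toward $0$, so $y_k$ lies in the box of the current vertex for as long as the orbit follows a path.

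A *$B$-orbit* is an orbit of $f_B$ starting within $\delta$ of $I_0$. We write $z_k,t_k$ for its crossings and their times. The *lag* is $\phi_k=t_k-T_k$.

Two orbits *clash* at a time if $g^0$ is nonzero on both. If they never clash, their actual outputs always differ by at most $1+2\delta$.

**Lemma 4.** *Let $y_k$ lie in a controller box, let $z_k\in Q_0\cup Q_1\cup Q_2$, and let $|\phi_k|\le4\rho$.*

1. *If $y_k\in S_e(2)$ and $(z_k,\phi_k)\in\mathit{Catch}_{\sigma(e)}$, then the actual outputs differ by at least $2-2\delta$ at some time.*
2. *Suppose $z_k$ lies in a strip $S_{e'}(2)$. Suppose also that either $y_k$ lies in no strip $S_e(4)$, or $y_k\in S_e(4)$ and $(z_k,\phi_k)\in\mathit{Pass}_{\sigma(e)}$. Then there is no clash during $[t_k,t_{k+1}]$.*

*Proof.* On this turn, $g^0$ can be nonzero on the $B$-orbit only when $t-t_k\in[0.05,0.2]$. For such $t$, Lemma 1 places the two orbits within $\epsilon$ of $(y_k,t-T_k)$ and $(z_k,t-t_k)$.

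So $g^0$ is nonzero on the $A$-orbit at such a time only if $y_k\in S_e(4)$ for some $e$ and, with $\sigma=\sigma(e)$,
$$|t-T_k-\theta_\sigma|\le\zeta/2+\epsilon .$$
When this inequality holds, the position $(z,\theta)$ of the $B$-orbit has $(z,\theta_\sigma-\theta)$ within $\zeta$ of $(z_k,\phi_k)$. No other slot contributes, since $|\theta_\sigma-\theta|\le5\rho$. Thus $g^0$ on the $B$-orbit equals $-1$ if the pair is in $\mathit{Catch}_\sigma$, and $0$ if it is in $\mathit{Pass}_\sigma$. This proves item 2.

For item 1, take the time at which the $A$-orbit has angle $\theta_\sigma$. There $g^0=1$ on the $A$-orbit and $g^0=-1$ on the $B$-orbit. ∎

Fix a controller path whose commands $\sigma_0,\dots,\sigma_{k-1}$ are truthful and contain no halt. The *tokens at step $k$* are the following memory paths of length $k$.

- The *spawner* takes the $\sigma_i$-loop at $0$ at every step $i$.
- Each entry now on stack $v$ has a token. It agrees with the spawner until that entry is pushed, takes the birth edge, and then takes the $\sigma_i$-loops at $v$.

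The token of the bottom entry $0$ is the *anchor* of its stack. An *orbit of a token* is a $B$-orbit that follows it. A prefix of a token is a token at an earlier step.

Tokens and controller paths are V-shaped. Lemmas 1 and 3 therefore give:

> **(L)** For a fixed token and controller path, the lags $\phi_k$ of all pairs of orbits following them lie in an interval of length $O(\epsilon)$. Taking a memory edge $e$ changes the lag by $\tau_e+O(\epsilon)$.

Below we will always know that token orbits have stayed in $|x|\le R$ up to the current step. Lemma 2 then shows that every token at the next step has an orbit.

We next locate these orbits. The spawner has $x=O(\epsilon)$. Suppose a stack has entries $a_0=0,\ a_1=\#,\ \dots,\ a_j$. Just after $a_j$ was pushed, the orbits of token $l$ had
$$x=\lambda^{j-l}a_l+O(\epsilon),$$
because the errors form a geometric series.

Since that push, all these tokens have taken the same V-shaped path. Apply Lemma 3 to it, with an orbit of the anchor as reference. For $j\ge1$ we obtain a *frame* $(D,E)$ such that every orbit of token $l$ now satisfies
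$$x_k=E+D\lambda^{j-l}a_l+O\big(\epsilon(1+D)\big).\tag{3}$$
If the last operation was a push, the frame is $(1,0)$.

**Lemma 5.** *Suppose $j\ge2$ and $D\le2$. After a truthful pop with slope $\gamma$ and shift $b$, the new frame satisfies*
$$D'=\gamma\lambda D+O(\epsilon),\qquad E'=\gamma E+b+O(\epsilon).$$

*Proof.* Compare (3) before and after the pop along an orbit of token $l$. For $l=0$ and $l=j-1$ this gives
$$E'=\gamma E+b+O\big(\epsilon(1+D')\big),$$
$$E'+D'a_{j-1}=\gamma E+b+\gamma\lambda Da_{j-1}+O\big(\epsilon(1+D')\big).$$
Subtract and use $a_{j-1}\ge1$. This shows first that $D'=O(1)$, and then both claims. ∎

The error in (3) does not depend on how long an entry has been buried. Thus two numbers describe all the damage done to a stack, and steering can repair them.

### 3.3 Soundness and Completeness of the Reduction

Call $\Theta_A$ *admissible for $w$* if:

- it lies within $\delta$ of $I_\iota$;
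- every orbit from it follows a controller path with instructions $\pi_w$; and
- it contains every point of $I_\iota$ whose orbit tightly follows such a path.

**Proposition 1.** *If $\Theta_A$ is admissible for $w$ and $w\notin H$, then $d(A,B)\le1+2\delta$.*

*Proof.* Fix an orbit from $\Theta_A$. Let $\sigma_0,\sigma_1,\dots$ be the commands on the maximal path that it follows. Suppose, for a contradiction, that every $B$-orbit from $I_0$ clashes with it. We prove the following by induction on $k$.

(a) The path has at least $k$ commands. The first $k$ are truthful and contain no halt.

(b) At every step $i\le k$, all token orbits have $|x_i|\le R$ and $|\phi_i|\le4\rho$. If $i<k$ and a token continues by a pop loop at step $i$, then its orbits have $x_i\le\frac12$.

(c) Every frame at step $k$ has $|D-1|\le8r$.

The case $k=0$ is clear. Assume the statements for $k$.

*Escape must fail.* Take any token at step $k$ and append the escape edge. By (b) and Lemma 2, some orbit from $I_0$ follows this path tightly. It satisfies (P1) at every step before $k$, so by Lemma 4 it does not clash before $t_k$. From $t_{k+1}$ on, it returns forever to $Q_\bot$, and $g^0$ vanishes along it. It must therefore clash during $[t_k,t_{k+1}]$.

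By Lemma 4, the command $\sigma_k$ exists and this orbit violates (P2). The command is not a halt, because the earlier commands are truthful and $w\notin H$.

*Lags stay small.* The escaping orbit has $|\phi_k|<2\rho$. By (L), all orbits of its token have $|\phi_k|\le3\rho$. This holds for every token, so all token orbits at the next step have $|\phi_{k+1}|\le4\rho$.

*Pops are truthful.* Suppose $\sigma_k$ performs $\mathrm{pop}(a)$ on a stack with top entry $a_j$. Here $j\ge1$, since popping stops after $\#$. Apply the failure of (P2) to the anchor and to the top token. By (3), both $E$ and $E+Da_j$ are within $3r$ of $\{0,a\}$. Hence $Da_j$ is within $6r<\frac1{10}$ of $0$, $a$ or $-a$.

On the other hand, (c) gives $|Da_j-a_j|\le8rm=\frac15$. Since $a_j$ and $a$ are positive integers, we conclude that
$$a_j=a,\qquad |E|\le3r,\qquad |D-1|\le6r .$$

*The remaining bounds persist.* By (3), the orbits of each token $l<j$ satisfy
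$$|x_k|\le3r+2\lambda m+O(\epsilon)\le4r\le\tfrac12 .$$
Consequently
$$|x_{k+1}|\le4r(1+\lambda)/\lambda+2+\epsilon\le R .$$
If $j\ge2$, Lemma 5 gives
$$|D'-1|\le6r(1+\lambda)+\lambda+O(\epsilon)\le8r .$$
A push resets the frame to $(1,0)$ and leaves $|x|\le m+1$. A clear leaves no tokens on its stack. This completes the induction.

The spawner is therefore an infinite path. By Lemma 2, an orbit from $I_0$ follows it tightly. That orbit satisfies (P1) at every step and never clashes, a contradiction. ∎

**Proposition 2.** *If $\Theta_A$ is admissible for $w$ and $w\in H$, then $d(A,B)\ge2-2\delta$.*

*Proof.* Take the truthful extension of $\pi_w$, with its halt at step $N$. We choose steering data step by step, maintaining the following for $k\le N$.

(a) The spawner and the anchors have $|\phi_k|\le2\tau$, against every $A$-orbit following the commands chosen so far.

(b) Every frame has $|D-1|\le2\lambda$ and $|E|\le\lambda$.

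(c) All token orbits have $|x_k|\le R$.

These hold at $k=0$. Lemma 2 supplies orbits for the controller path and for the tokens.

*Choosing delays.* For the spawner and for each anchor, choose the delay $-\tau$ if some pair of orbits has $\phi_k\ge0$. Otherwise choose $+\tau$. By (L), the next lag has size at most $\tau+O(\epsilon)\le2\tau$. Birth edges have the spawner's delay, so every newborn token obeys the same bound. This preserves (a).

Since its birth, any stack token has taken the same V-shaped path as its anchor. By Lemma 3, their changes of lag agree up to $O(\epsilon)$. Hence all token orbits satisfy
$$|\phi_k|\le2\tau+4\tau+O(\epsilon)\le\rho.\tag{4}$$

*Choosing slopes and shifts.* At a pop, choose $\gamma=(1-\lambda)/\lambda$ if $D\ge1$, and $\gamma=(1+\lambda)/\lambda$ otherwise. Then $|\gamma\lambda D-1|\le\lambda+2\lambda^2$. Since $|\gamma E|\le1+\lambda$, we can choose $b$ with $|\gamma E+b|\le\lambda/2$. Lemma 5 preserves (b).

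Recall that $r=4\lambda m$. By (3) and (b), at each pop
$$|x_k-a_j|\le r\ \text{ on the top token},\qquad |x_k|\le r\ \text{ on the other tokens of that stack}.\tag{5}$$
After the pop, the latter have $|x_{k+1}|\le r(1+\lambda)/\lambda+2+\epsilon\le R$. Pushes and clears preserve (b) and (c) as before. All unused steering data are arbitrary.

*Catching every orbit.* By Lemma 2, some $A$-orbit from $I_\iota$ follows $\sigma_0\dots\sigma_N$ tightly. Its initial point belongs to $\Theta_A$ by admissibility.

Take any orbit from $\Theta_B$. At step $0$ it is an orbit of the spawner. Suppose that at step $k\le N$ it is an orbit of some token, and that $(z_k,\phi_k)\notin\mathit{Catch}_{\sigma_k}$. By (4) and (5), its token is not a top entry being popped, and $z_k\in S_e(3)$ for a $\sigma_k$-edge $e$. So it is an orbit of a token at step $k+1$.

The halt command has no $\sigma_N$-edges. The orbit therefore meets $\mathit{Catch}_{\sigma_k}$ at some step $k\le N$, and item 1 of Lemma 4 applies. ∎

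*Proof of Theorem 1.* Since $2\delta\le\eta$, it remains to compute an initial set that stays admissible under perturbation.

By Grönwall's inequality and transversality of the crossings, there is an integer $\Lambda\ge2$ with the following property. Take two fields from $\mathcal U$ at $C^0$ distance at most $\beta$. Take two initial points near $I_\iota$ at distance at most $3\beta$. If their orbits follow the same controller path for $k$ steps, then their $k$th crossings differ by at most $\Lambda^{k+1}\beta$.

Let $n$ be the length of $\pi_w$, and put $\delta_w=\delta\mu\Lambda^{-n}/4$. Choose a finite $\delta_w$-dense set of rational points in $I_\iota$. For each point and each path $e_0\dots e_{n-1}$ with instructions $\pi_w$, simulate $f$ one crossing at a time. Compute each $u$ coordinate to within $\mu/8$, and continue while the computed value is within $11\mu/4$ of $u_{e_k}$. Accept the point if it passes all $n$ checks for some path.

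Thus a point is accepted if its crossings lie in the strips $S_{e_k}(5/2)$ of such a path. It is accepted only if they lie in the strips $S_{e_k}(3)$ of such a path. Let $\Theta_w$ be the union of the cubes of radius $2\delta_w$ about the accepted points.

Now let $A$ be as in the theorem. Each point of $\Theta_A$ is within $3\delta_w\le\delta$ of an accepted point. By induction on $k<n$, its $f_A$-crossings stay within $\mu/2$ of the $f$-crossings of that point. So it follows the same path.

Conversely, suppose the $f_A$-orbit of $p\in I_\iota$ tightly follows a path with instructions $\pi_w$. The same estimate shows that a grid point within $\delta_w$ of $p$ is accepted. Hence $p\in\Theta_A$.

So $\Theta_A$ is admissible, and Propositions 1 and 2 finish the proof. ∎

## 4 Consequences for Decision Procedures

Apply Theorem 1 to a machine whose halting set $H$ is undecidable. The complement of $H$ is then not recursively enumerable. Fix a rational $c$ with $1+\eta\le c<2-\eta$, and any polynomial plant $(f,g)\in\mathcal U$.

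**Theorem 2.** *With these choices:*

1. *For every plant $(f_B,g_B)\in\mathcal U$, the set of rational boxes $\Theta\subset\Omega$ with*
$$\langle\Theta,f,g\rangle\preceq_c\langle\Theta_*,f_B,g_B\rangle$$
*is not recursively enumerable. Nor can this distance be computed within any multiplicative ratio smaller than $(2-\eta)/(1+\eta)$.*
2. *No algorithm, given a polynomial instance and a rational $\beta>0$, answers correctly whenever all instances within $\beta$ have the same answer.*
3. *For every sound procedure there is a nonempty open set of instances, all with $d(A,B)\le1+\eta$, such that the procedure answers on none of its polynomial members.*

*Proof.* For item 1, the distance from a union of initial boxes is the maximum of the distances from the individual boxes. So $w\notin H$ exactly when every box of $\Theta_w$ belongs to the stated set. Enumerating that set would enumerate the complement of $H$. An enclosure of the distance with a smaller ratio of endpoints would separate the two cases of Theorem 1, and so decide $H$.

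Choose a rational $\beta_0>0$ such that the closed $\beta_0$-ball about $(f,g)$ lies in $\mathcal U$. Put $\beta_w=\min(\beta_0,\delta_*,\delta_w)$. By Theorem 1, all instances within $\beta_w$ of
$$\big(\langle\Theta_w,f,g\rangle,\ \langle\Theta_*,f,g\rangle\big)$$
are true if $w\notin H$, and all are false if $w\in H$. This proves item 2.

Let $V_w$ be the open ball of radius $\beta_w$ about this instance. Its polynomial members can be enumerated uniformly in $w$, because the norms of polynomials on $\Omega$ are computable. Run the procedure on all of them in parallel, and accept $w$ if some run answers "yes".

By soundness, only words outside $H$ are accepted. Some $w\notin H$ is therefore never accepted. Every member of this $V_w$ is true, so the procedure cannot answer "no" on it either. This proves item 3. ∎

Item 3 also applies to every sound proof system with checkable proofs, since one can search for a proof. In particular, no effective family of certificates for abstraction covers a dense subset of the true instances.

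The sets $V_w$ are centered at instances with the same polynomial plant. They therefore contain nonempty open sets of coefficient vectors of one fixed degree. Randomly perturbing the coefficients by a small enough amount does not help.

Finally, take both plants equal in item 1. The boxes of $\Theta_w$ are disjoint from $\Theta_*$, so we may declare the former secret and the latter nonsecret. The question is then the continuous-time form of approximate initial-state opacity [21]. It is undecidable for every polynomial plant in $\mathcal U$.

## 5 Discussions

The annotations used for bounded time do not remove the obstruction. All plants in $\mathcal U$ share a Lipschitz constant $L$ for their vector fields, and hence the discrepancy bound $|p-p'|e^{Lt}$.

The procedure of [14] also assumes a common output map of positive sensitivity. Replacing a common $g$ by $p\mapsto(g(p),\kappa p)$ provides this. It changes distances by at most $\kappa\operatorname{diam}\Omega$, which preserves the gap for small $\kappa$.

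The construction does depend on the perturbed equations being fixed and smooth. Two nearby orbits then suffer nearly the same error, so the ratios of their separations survive. Independent noise on each orbit would destroy those ratios. This explains why Theorem 1 is compatible with the decidability results for noisy systems cited in Section 1.

### 5.1 Future Research Directions

**Larger gaps.** Our gap is below $2$. The bounded-time guarantee in [14] leaves out the interval $[c/2,2c]$, whose endpoints have ratio $4$. We do not rule out an unbounded-time guarantee with that ratio on a dense set of instances.

**Regularity and dimension.** Lemma 3 uses second derivatives, and we do not know whether a $C^1$-open set exists. Our four coordinates provide choice, invertibility, storage and time. It remains open whether three suffice for an open set.

## Appendix A: Basic Definitions and Notations

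Distances between points use the maximum norm. A box is a product of compact intervals, and a cube of radius $\beta$ is a closed ball in this norm. The set $\Omega$ is a Euclidean ball. The $C^k$ norm is the largest absolute value of a partial derivative, of order at most $k$, of any component.

Constants in $O(\cdot)$ may depend on the affine graph and on the constants chosen before $\epsilon$. They never depend on $\epsilon$, the perturbed plant, the input word or the length of a path. The proofs impose finitely many smallness conditions on $\epsilon$, which is then fixed once.
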